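\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\mcX}{\mathcal X}
\newcommand{\calV}{\mathcal V}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\bp}{{\boldsymbol p}}
\newcommand{\bq}{{\boldsymbol q}}
\newcommand{\mfh}{\mathfrak h}

\title{\textbf{An Elementary Proof of Risk-Neutral Optimal Trading in Foreign Exchange Triplets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cartea, Jaimungal and Jia on the optimal strategy and value function of a risk-neutral, ambiguity neutral broker who trades a currency triplet. In their model, exchange rates are geometric Brownian motions and client orders are independent compound Poisson flows whose sizes have finite second moments. We write the strategy in terms of one explicit martingale per currency pair. Its value then follows from one differentiation, and its optimality from expanding a square. The proof uses no dynamic programming, verification theorem, Riccati equation or It\^o formula. It holds for all positive impact and terminal penalty parameters, and it removes the original restriction on the drifts.
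\end{abstract}

\section{Introduction}

A foreign exchange (FX) broker who unwinds a large position must balance the cost of trading quickly against the penalty for inventory left at the deadline. Meanwhile, her clients keep sending orders that change the position. \citet{CJJ}, henceforth CJJ, study this problem for three currency pairs linked by no-arbitrage. Their Theorem~2, the only theorem of that paper, gives the value function and optimal trading speeds of a risk-neutral broker who trusts her model. It assumes that, for each pair, the absolute value of the relevant drift is less than the ratio of the terminal penalty to the temporary impact.

CJJ start from a Hamilton--Jacobi--Bellman integro-differential equation in six state variables. A quadratic ansatz reduces it to Riccati equations and two further families of ordinary differential equations, which they solve. They then rely on the verification principle for classical solutions, and check admissibility with an integrating factor, separately for each sign of the drift. The restriction on the drifts enters in this last step.

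Here we prove the theorem directly and for all drifts. We write down the trading speed and make three calculations. The product rule gives the inventory, one ordinary derivative gives the expected revenue, and one conditional expectation shows that no admissible strategy earns more. Admissibility is immediate, there are no cases, and every integral is defined path by path. The only result we quote is the formula for the mean and variance of a Poisson sum. The argument also gives the exact loss from any other admissible strategy, and hence uniqueness of the optimum. We do not treat the expansion that CJJ derive for an ambiguity averse broker.

The underlying principle, that a strategy is optimal when its marginal revenue is a martingale, is well known; see \citet[Proposition~1.7]{AJK} and \citet[Lemma~5.2]{BSV}. The closest argument to ours is that of \citet{DG}, who express the optimal speed through the integral of $1/(T-u)$ against a martingale and verify it with a quadratic inequality. Our martingale is a weighted version of that integral. These results do not, as stated, cover the CJJ model. The last two papers take the impact coefficient to be constant, whereas here it is proportional to the exchange rate. The first allows random impact, and finds deterministic optimal strategies when the impact has uncorrelated multiplicative increments and there is no running penalty, but it has no client flow. \citet{Fujii} and \citet{BV} treat general random coefficients through backward stochastic Riccati equations, and \citet{NWZ} study client flow under transient impact. Our contribution is an explicit choice of variables for the CJJ model. With it, marginal revenue is a product of two independent martingales, so the martingale property and the required integrability are immediate.

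Section~\ref{sec:model} recalls the model, Section~\ref{sec:optimal} states the strategy and the theorem, and Section~\ref{sec:conclusions} concludes. The two appendices contain the complete proofs.

\section{Model Setup}\label{sec:model}

\subsection{Exchange rates}

The three pairs are indexed by $k\in\{x,y,z\}$. Their mid-exchange rates are $X$, $Y$ and $Z=X/Y$, where
\[
dX_u=\mu_x X_u\,du+\sigma_x X_u\,dW^x_u\,,\qquad
dY_u=\mu_y Y_u\,du+\sigma_y Y_u\,dW^y_u\,.
\]
The initial rates and the volatilities are positive, and $W^x,W^y$ are Brownian motions with constant correlation $\rho\in[-1,1]$. Wealth is measured in the common quote currency of $X$ and $Y$. In that currency, one unit of pair $k$ is worth $S^k$, where
\[
S^x=X\,,\qquad S^y=Y\,,\qquad S^z=YZ=X\,.
\]
Thus $S^k$ has drift $\mu_{\hat k}$, with $\hat x=\hat z=x$ and $\hat y=y$.

\subsection{Client orders and inventory}

Clients' sell ($+$) and buy ($-$) orders in pair $k$ are the points of Poisson random measures $J^{k,\pm}(du,dr)$ with intensities $\lambda^{k,\pm}F^{k,\pm}(dr)\,du$. Here $\lambda^{k,\pm}\ge0$, and the law $F^{k,\pm}$ of the order size $r\ge0$ has first moment $\theta^{k,\pm}$ and second moment $\eta^{k,\pm}<\infty$. The six random measures and $(W^x,W^y)$ are mutually independent, and together they generate the completed filtration $\FF$. The net client flow is
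\[
O^k_u=\int_{(0,u]}\int_0^\infty r\,(J^{k,+}-J^{k,-})(dv,dr)\,.
\]

The broker sells pair $k$ in the market at speed $\nu^k$. The admissible set $\calV$ consists of the predictable processes $\bnu=(\nu^x,\nu^y,\nu^z)$ with $\EE\int_0^T|\bnu_u|^2\,du<\infty$. If she holds $q^k$ at time $t$, her later inventory is
\begin{equation}\label{eq:inventory}
Q^{k,\bnu}_u=q^k-\int_t^u\nu^k_v\,dv+O^k_u-O^k_t\,.
\end{equation}

\subsection{Broker's revenue}

Let $a_k>0$ be the temporary impact, $\alpha_k>0$ the terminal penalty, and $c_k^\pm\ge0$ the service fees. Over $[t,T]$, including terminal liquidation, pair $k$ earns
\begin{equation}\label{eq:revenue}
R^k(\nu^k)=\int_t^T S^k_u\,\nu^k_u\,(1-a_k\nu^k_u)\,du
+S^k_T\,Q^{k,\bnu}_T\,(1-\alpha_kQ^{k,\bnu}_T)+C^k\,.
\end{equation}
The last term is the cash from clients, which does not depend on the strategy:
\[
C^k=\sum_{\pm}\int_{(t,T]}\int_0^\infty S^k_u\,(c_k^\pm r^2\mp r)\,J^{k,\pm}(du,dr)\,.
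\]
The solution involves the law of the client flow through three constants:
\[
\gamma^k=\lambda^{k,+}\theta^{k,+}-\lambda^{k,-}\theta^{k,-}\,,\qquad
\delta^k=\sum_\pm\lambda^{k,\pm}\eta^{k,\pm}\,,\qquad
\psi^k=\sum_\pm c_k^\pm\lambda^{k,\pm}\eta^{k,\pm}\,.
\]

We use Campbell's formulas \citep[Section~3.2]{Kingman}: if $J$ is a Poisson random measure with intensity $\pi$ and $\phi\in L^1(\pi)$ is deterministic, then $\int\phi\,dJ$ has mean $\int\phi\,d\pi$ and variance $\int\phi^2\,d\pi$. Applied conditionally on the exchange rates, the formula for the mean shows that $C^k$ is integrable, with
\begin{equation}\label{eq:client}
\EE[C^k]=(\psi^k-\gamma^k)\int_t^T\EE[S^k_u]\,du\,.
\end{equation}

\section{Optimal trading in the triplet}\label{sec:optimal}

\subsection{Value function and trading speeds}

Fix a starting time $t\in[0,T]$, cash $\mcX$, rates $\bp=(x,y)$ and inventories $\bq=(q^x,q^y,q^z)$. All expectations refer to the system started from these data. The performance criterion and the value function are
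\[
H^\bnu(t,\mcX,\bp,\bq)=\mcX+\EE\Big[\sum_kR^k(\nu^k)\Big]\,,\qquad
H=\sup_{\bnu\in\calV}H^\bnu\,.
\]

When we work with a single pair, we drop the index $k$ and write $\mu$ for $\mu_{\hat k}$. Define
\begin{equation}\label{eq:gGb}
g(u)=e^{\mu(T-u)}\,,\qquad
G(u)=\frac a\alpha+\int_u^Tg(v)\,dv\,,\qquad
b(u)=\frac1{2\alpha}+\Big(\frac1{2a}-\gamma\Big)(T-u)\,.
\end{equation}
Since $G\ge a/\alpha>0$ whatever the drift, the following functions are smooth on $[0,T]$:
\begin{equation}\label{eq:h}
h_2=\frac{a\,g}{G}\,,\qquad h_1=1-2\,b\,h_2\,,\qquad
\mfh(t)=\int_t^Te^{\mu(u-t)}\Big(\gamma h_1+\delta h_2-\psi-\frac{h_1^2}{4a}\Big)(u)\,du\,.
\end{equation}
The strategy in each pair is
\begin{equation}\label{eq:strategy}
\nu^*_u=\frac1{2a}+g(u)\,M_{u-}\,,\qquad\text{where}\qquad
M_u=\frac{q-b(t)}{G(t)}+\int_{(t,u]}\frac{dO_v-\gamma\,dv}{G(v)}\,.
\end{equation}
Here $M$ is defined on $[t,T]$, and we set $\nu^*=0$ on $[0,t]$.

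\begin{proposition}\label{prop}
Let $a_k,\alpha_k>0$ and $\eta^{k,\pm}<\infty$ for all $k$. The strategy $\bnu^*$ is admissible, and its inventory in each pair is
\begin{equation}\label{eq:Qstar}
Q^*_u=b(u)+G(u)\,M_u\,.
\end{equation}
On $(t,T]$, it is the unique solution of the feedback rule
\begin{equation}\label{eq:feedback}
\nu^{k,*}_u=\frac1{2a_k}\Big(h_1^k(u)+2\,h_2^k(u)\,Q^{k,\bnu^*}_{u-}\Big)\,,\qquad k\in\{x,y,z\}\,.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:prop}. The left limits make the speed predictable, and they affect it at only finitely many times.

\begin{theorem}\label{thm}
Let $a_k,\alpha_k>0$ and $\eta^{k,\pm}<\infty$ for all $k$, and let $\mu_x,\mu_y$ be any real numbers. With $S^x_t=S^z_t=x$ and $S^y_t=y$, the value function is
\begin{equation}\label{eq:value}
H(t,\mcX,\bp,\bq)=\mcX+\sum_kS^k_t\,\Big(q^k-\mfh^k(t)-h_1^k(t)\,q^k-h_2^k(t)\,(q^k)^2\Big)\,.
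\end{equation}
For every $\bnu\in\calV$, the criterion $H^\bnu$ is well defined in $[-\infty,\infty)$, and
\begin{equation}\label{eq:gap}
H^\bnu=H-\sum_k\EE\bigg[a_k\int_t^TS^k_u\,(\nu^k_u-\nu^{k,*}_u)^2\,du
+\alpha_k\,S^k_T\,\big(Q^{k,\bnu}_T-Q^{k,\bnu^*}_T\big)^2\bigg]\,.
\end{equation}
In particular, $\bnu^*$ is optimal, and it is the only optimal strategy on $[t,T]$ up to $du\otimes d\PP$-null sets.
\end{theorem}

The proof is in Appendix~\ref{app:thm}. To interpret \eqref{eq:strategy}, give each future interval $du$ the weight $g(u)\,du$, and give terminal liquidation the weight $a/\alpha$. Then $G(v)$ is the total weight remaining at time $v$, and the broker spreads each unexpected unit of client flow over her remaining opportunities in proportion to these weights. The factor $g$ offsets the drift of the exchange rate, so no trading time offers a better expected marginal revenue than another.

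\subsection{Agreement with the original statement}

Put $\tau=T-t$ and $\upsilon=1-a\mu/\alpha$. From \eqref{eq:gGb}, $\mu G=g-\upsilon$ and $2a\mu\,b(t)=1-\upsilon+(1-2a\gamma)\mu\tau$. For $\mu\ne0$, \eqref{eq:h} therefore reads
\[
h_2(t)=\frac{a\mu}{1-\upsilon e^{-\mu\tau}}\,,\qquad
h_1(t)=\frac{\upsilon\,(1-e^{-\mu\tau})-(1-2a\gamma)\,\mu\tau}{1-\upsilon e^{-\mu\tau}}\,.
\]
For $\mu=0$, it reads $h_2(t)=(\alpha^{-1}+a^{-1}\tau)^{-1}$ and $h_1(t)=2\gamma\tau\,h_2(t)$. These are equations (57) and (59) of CJJ, who write $\gamma^k_-$ for $\gamma^k$. Their equation (61) is $h_0^x=\mfh^x+\mfh^z$ and $h_0^y=\mfh^y$. Hence \eqref{eq:value} and \eqref{eq:feedback} are their value function (13) and their controls (14).

CJJ take $a_k,\alpha_k\ge0$ and assume $|\mu_{\hat k}|<|\alpha_k/a_k|$. Their formulas require $a_k>0$ and $\eta^{k,\pm}<\infty$, and their inequality then forces $\alpha_k>0$. So Theorem~\ref{thm} contains their theorem, with the same admissible set.

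\section{Conclusions}\label{sec:conclusions}

For positive impact and penalty parameters and order sizes with finite second moments, the problem of the ambiguity neutral broker is solved by one explicit martingale per pair. Expanding the revenue around the resulting strategy proves optimality and uniqueness together. No restriction on the drifts is needed, because the only function by which we divide, the remaining weight $G$, is at least $a/\alpha$.

\appendix

\section{Proof of Proposition \ref{prop}}\label{app:prop}

Fix a pair. The function $1/G$ is bounded. By Campbell's formulas, the increments of $M$ have mean zero, and
\begin{equation}\label{eq:m}
m(u):=\EE[M_u^2]=\Big(\frac{q-b(t)}{G(t)}\Big)^2+\delta\int_t^u\frac{dv}{G(v)^2}
\end{equation}
is bounded on $[t,T]$. Thus $\nu^*$ is square integrable. It is also adapted and left-continuous, so it is admissible.

The paths of $M$ have finite variation and $G'=-g$, so the product rule gives
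\[
d(b+GM)=\Big(\gamma-\frac1{2a}\Big)du-gM\,du+(dO-\gamma\,du)=-\nu^*\,du+dO\,.
\]
Since $b(t)+G(t)M_t=q$, comparison with \eqref{eq:inventory} proves \eqref{eq:Qstar}.

By \eqref{eq:h}, $(h_1+2h_2Q)/(2a)=1/(2a)+g\,(Q-b)/G$, so \eqref{eq:Qstar} implies \eqref{eq:feedback}. If two strategies obey this rule, the difference $D$ of their inventories satisfies $D'=-(g/G)D$ and $D(t)=0$, and so it vanishes. \qed

\section{Proof of Theorem \ref{thm}}\label{app:thm}

The criterion is a sum over the pairs, so we fix one pair. Competing speeds may depend on all the information in $\FF$.

\medskip\noindent\textbf{Expected revenue of $\nu^*$.}
By \eqref{eq:Qstar}, $Q^*_T=1/(2\alpha)+(a/\alpha)M_T$. Together with \eqref{eq:strategy}, this gives, for all but finitely many $u$,
\[
\nu^*_u(1-a\nu^*_u)=\frac1{4a}-a\,g(u)^2M_u^2\,,\qquad
Q^*_T(1-\alpha Q^*_T)=\frac1{4\alpha}-\frac{a^2}{\alpha}M_T^2\,.
\]
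The processes $S$ and $M$ are independent, and $\EE[S_u]=S_t\,e^{\mu(u-t)}$. Hence $R(\nu^*)$ is integrable, and \eqref{eq:revenue} and \eqref{eq:client} yield
\begin{equation}\label{eq:ER}
\frac{\EE[R(\nu^*)]}{S_t}=\int_t^Te^{\mu(u-t)}\Big(\frac1{4a}-a\,g^2m+\psi-\gamma\Big)du+f(T)\,,
\end{equation}
where
\[
f(u)=a\,g(t)\Big(\frac{b(u)^2}{G(u)}-G(u)\,m(u)\Big)\,.
\]
By \eqref{eq:m} and \eqref{eq:h},
\[
f(t)=h_2(t)\big(2\,b(t)\,q-q^2\big)=q-h_1(t)\,q-h_2(t)\,q^2\,.
\]
Using $G'=-g$, $b'=\gamma-1/(2a)$, $m'=\delta/G^2$ and $g(t)=e^{\mu(u-t)}g(u)$, we find
\[
f'(u)=e^{\mu(u-t)}\Big(2\gamma\,bh_2-\frac{bh_2}{a}+\frac{(bh_2)^2}{a}+a\,g^2m-\delta h_2\Big)\,.
\]
Insert $f(T)=f(t)+\int_t^Tf'(u)\,du$ into \eqref{eq:ER}. The terms in $m$ cancel. As $h_1=1-2bh_2$, the remaining integrand is $e^{\mu(u-t)}\big(h_1^2/(4a)-\gamma h_1-\delta h_2+\psi\big)$, whose integral is $-\mfh(t)$. Therefore
\begin{equation}\label{eq:ERfinal}
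\EE[R(\nu^*)]=S_t\big(q-\mfh(t)-h_1(t)\,q-h_2(t)\,q^2\big)\,.
\end{equation}

\medskip\noindent\textbf{Comparison with any other strategy.}
Let $\Lambda_u=g(u)\,S_u\,M_u$. The ratio $S_T/S_u$ has mean $g(u)$, and the increment $M_T-M_u$ has mean zero. These two variables and $\FF_u$ are mutually independent. Thus
\begin{equation}\label{eq:mart}
\EE[\Lambda_T^2]=\EE[S_T^2]\,m(T)<\infty\,,\qquad \EE[\Lambda_T\mid\FF_u]=\Lambda_u\,.
\end{equation}

Take any admissible $\nu$ and put $\Delta=\nu-\nu^*$, so that $Q^\nu_T-Q^*_T=-\int_t^T\Delta_u\,du$. Expand the two quadratics in \eqref{eq:revenue} around $\nu^*_u$ and $Q^*_T$. Their slopes at these points are
\[
1-2a\nu^*_u=-2a\,g(u)M_{u-}\,,\qquad 1-2\alpha Q^*_T=-2a\,M_T\,.
\]
So, path by path,
\[
R(\nu)=R(\nu^*)+2a\int_t^T(\Lambda_T-\Lambda_u)\,\Delta_u\,du
-a\int_t^TS_u\,\Delta_u^2\,du-\alpha\,S_T\,(Q^\nu_T-Q^*_T)^2\,.
\]
Both $\Lambda_T-\Lambda_u$ and $\Delta_u$ belong to $L^2(du\otimes d\PP)$, so their product is integrable. Since $\Delta_u$ is $\FF_u$-measurable, Fubini's theorem and \eqref{eq:mart} show that the first integral has mean zero. The two subtracted terms are nonnegative. Hence $\EE[R(\nu)]$ exists in $[-\infty,\infty)$, and
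\[
\EE[R(\nu)]=\EE[R(\nu^*)]-\EE\Big[a\int_t^TS_u\,\Delta_u^2\,du+\alpha\,S_T\,(Q^\nu_T-Q^*_T)^2\Big]\,.
\]
Summing over the pairs gives $H=H^{\bnu^*}$ and \eqref{eq:gap}, and then \eqref{eq:ERfinal} gives \eqref{eq:value}. Uniqueness follows from \eqref{eq:gap} because $a_kS^k>0$. \qed

\end{document}
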